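# A superpolynomial lower bound for Jacobian-free methods with limited storage and worst-case evaluation errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jacobian-free Newton-Krylov methods use no transposed products, store few vectors, and work with inexact derivatives. We show that no globalization strategy makes this combination efficient when the errors are worst-case and may depend on earlier calls. Consider any randomized method that keeps $S\ge n$ bits between calls and receives $F(x)$ and $F'(x)v$ with relative error at most $\eta\le 1$. There is a system $F(x)=Qx-b$ in $n$ unknowns, with $Q$ orthogonal and not sparse, on which the method needs at least $2^{L}$ calls to halve the residual with probability above $1/2$. Here $L=\lfloor c\,(\eta^6n^2/(S\ln n))^{1/4}\rfloor$ and $c>0$ is absolute. For fixed $\eta$, this bound is superpolynomial whenever $S=o(n^2/\ln^5 n)$. In contrast, for $\eta\le 1/20$ a Broyden method with $O(n^2\ln n)$ bits needs at most $3n+2$ calls.

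*MSC:* 65H10; 65F10; 68Q17

*Keywords:* Systems of nonlinear equations; Jacobian-free methods; Inexact Krylov methods; Limited storage; Lower bounds

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and suppose that the system

$$F(x)=0 \tag{1}$$

is to be solved for large $n$. An inexact Newton method [9] moves from $x$ along a step $\Delta$ that satisfies

$$\|F(x)+F'(x)\Delta\|\le\bar\eta\,\|F(x)\|,\qquad \bar\eta<1. \tag{2}$$

If GMRES [19] computes the step, the Jacobian enters only through products, and these can be replaced by

$$F'(x)v\approx\frac{F(x+hv)-F(x)}{h}. \tag{3}$$

The resulting Jacobian-free methods [6,14] have three characteristic features. Products with $F'(x)^T$ are unavailable. Only a few vectors are stored, so GMRES is restarted. The products are inexact, and so are the values of $F$ when they come from an inner computation.

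Much work has gone into making these methods robust. Backtracking was analyzed in [11], and Bellavia and Morini [3] added a second search for use when the inexact Newton step is poor. An and Bai [1] proposed the NGQCGB method, whose second search combines the previous step with the projection of the gradient $F'(x)^TF(x)$ on the Krylov subspace. Their convergence theorem assumes that the inner iteration achieves (2) with $\bar\eta$ bounded away from one. Restarted GMRES need not do so. This leaves a basic question: can some strategy, perhaps one that uses random directions, more previous steps or recycled subspaces, guarantee progress at a reasonable cost while keeping all three features?

For worst-case errors we show that the answer is no, even when $F$ is affine and its Jacobian has condition number one. Suppose that a method keeps $S\ge n$ bits between calls and that each call has relative error at most $\eta\le1$. Theorem 4.1 shows that the method can be made to stagnate for $2^L-1$ calls, where

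$$L=\left\lfloor \frac1{1200}\Big(\frac{\eta^6n^2}{S\ln n}\Big)^{1/4}\right\rfloor . \tag{4}$$

For fixed $\eta$ and a bounded number of vectors with $O(\ln n)$ bits per entry, this is $\exp(\Omega(n^{1/4}/\sqrt{\ln n}))$ calls. All three features are needed. For $\eta\le1/20$, the residual can be halved in $O(n)$ calls if transposed products are allowed, or if $O(n^2\ln n)$ bits are stored, or if the products are exact.

The scope of the result should be kept in mind. As in the theory of inexact Krylov methods [21,22], each call may have its own error, subject only to a norm bound. Our errors depend on the earlier calls, although not on the method's memory or random seed. We prove nothing for sparse Jacobians or for errors that are a fixed function of the argument. The bound is asymptotic, and it has content only when $\eta$ is large compared with $n^{-1/6}$.

Several related limitations are known. GMRES stagnates for $n-1$ steps on a cyclic shift [5,17], and optimal short recurrences exist only for special matrices [12]. Dereziński, Epperly and Meyer [10] proved that transpose-free methods need order $n$ products even on perfectly conditioned systems; see also [8,13]. Those bounds allow unlimited storage and exact products, so they cannot exceed $n$. For subquadratic storage, superlinear lower bounds are known for regression from a stream of random equations at high accuracy [20], and for nonsmooth convex optimization [15,16]. Superpolynomial bounds are known for convex feasibility problems [4,25]. They necessarily concern high accuracy, since gradient descent handles any fixed accuracy with linear storage. We know of no earlier superpolynomial bound of this kind for well-conditioned linear equations at fixed accuracy.

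Our Jacobian is a permutation written in a hidden basis. The solution lies at the end of a track that passes through $L$ levels. Small errors gradually turn whatever enters a level onto a side track, which leads back to the start. A side track has limited capacity, so level $j$ is cleared after every $2^j$ calls. Only directions that the method remembers from before the clearing can then get through. There are few of these, and so the next level has to be cleared only half as often.

Three ingredients come from earlier work. Hiding directions by a random isometry and ignoring small inner products is standard; see, e.g., [24]. Weighing the number of memory states against the difficulty of guessing hidden directions is in the spirit of Marsden, Sharan, Sidford and Valiant [15]. Nested periods with resets were used by Blanchard [4]. The new ingredient is the gradual diversion onto side tracks. It allows many levels of the same size and scale, so that neither the condition number nor the required accuracy grows with $L$.

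Section 2 defines the class of methods. Section 3 constructs the systems and the errors, and Section 4 proves the lower bound. Section 5 treats quadratic storage, transposes and conditioning. Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the $i$th unit vector. The gradient of the merit function $\frac12\|F(x)\|^2$ is $g(x)=F'(x)^TF(x)$. Our systems have the form

$$F(x)=Qx-e_1,\qquad Q^TQ=I. \tag{5}$$

Their solution is $x^*=Q^Te_1$. Moreover, $\|F(x)\|=\|x-x^*\|$, $\|F(0)\|=1$ and $g(0)=-x^*$.

A *call* submits a vector $x$ and returns a vector $y$. The answer is *admissible* if

$$\|y-Qx\|\le\eta\min\{\|x\|,\|F(x)\|\}. \tag{6}$$

Then $y$ is a Jacobian-vector product with relative error at most $\eta$, and $y-e_1$ is a value of $F$ with relative error at most $\eta$. A lower bound for admissible answers therefore covers methods that use either kind of information, or both.

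**Method 2.1 (General Jacobian-free method with $S$ bits and $T$ calls).**

1. Draw a random seed $\xi$, independent of the problem. Set $\mu_0:=0\in\{0,1\}^S$.
2. For $\tau=1,\dots,T$ do:
   - 2.1. Submit $x^{(\tau)}:=\Phi_\tau(\mu_{\tau-1},\xi)\in\mathbb R^n$ and receive an answer $y^{(\tau)}$.
   - 2.2. Set $\mu_\tau:=\Psi_\tau(\mu_{\tau-1},y^{(\tau)},\xi)\in\{0,1\}^S$.
3. Output $x^{(T+1)}:=\Phi_{T+1}(\mu_T,\xi)$.

The maps $\Phi_\tau$ and $\Psi_\tau$ are arbitrary measurable maps. Thus the seed, the counter and all computations between calls are free. The matrix-free NGQCGB method with restart length $r\le n$ and $w$-bit numbers is of this form with $S=O(rnw)$. Limited-memory secant methods and Krylov recycling are covered in the same way. Preconditioners that use outside knowledge of $Q$ are not.

We need two standard facts about spheres, and one consequence of the second.

**Lemma 2.1** ([23, Corollary 4.2.13], [2, Lemma 2.2]). *For $0<\delta\le1$, the unit sphere of $\mathbb R^q$ has a $\delta$-net of at most $(3/\delta)^q$ unit vectors. If $\theta$ is uniform on this sphere, $a\in\mathbb R^q$ and $\gamma>0$, then*

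$$\Pr\big(|\langle\theta,a\rangle|>\gamma\|a\|\big)\le2e^{-\gamma^2q/2}.$$

**Lemma 2.2.** *Let $N\ge2d$, and let $J_0,\dots,J_m$ be independent, uniformly distributed $N\times d$ matrices with orthonormal columns. Suppose that a procedure inspects them only by requesting products $J_iw$, chosen from its earlier results. Let $R_i$ be the span of the vectors submitted to $J_i$ so far. If the index $i$, a unit vector $w\perp R_i$ and a vector $x\in\mathbb R^N$ are determined by the earlier results, then, conditionally on those results,*

$$\Pr\big(|\langle J_iw,x\rangle|>\gamma\|x\|\big)\le2e^{-\gamma^2N/4}.$$

**Proof.** Conditionally on the earlier results, the restrictions of the $J_i$ to $R_i^\perp$ are independent uniform isometries into $(J_iR_i)^\perp$. This follows by induction, because a uniform isometry can be generated by drawing the image of any given unit vector uniformly, and then drawing a uniform isometry between the orthogonal complements. Hence $J_iw$ is uniform on the unit sphere of a subspace of dimension at least $N/2$. Apply Lemma 2.1 to the projection of $x$ on that subspace. $\square$

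## 3. Construction of the systems and the errors

Let $0<\eta\le1$, and let $L,k,N$ be positive integers, to be chosen in Section 4. Put

$$\varepsilon=\frac\eta4,\quad \delta=\frac{\varepsilon}{2\sqrt k},\quad m=\Big\lceil\frac2\varepsilon\Big\rceil,\quad t=6k,\quad D=Lt+1,\quad d=D+t. \tag{7}$$

In this section we assume that $N\ge2d$ and $n\ge D+L(m+1)N$.

We first define a permutation. Let $\mathcal C$ be the space of vectors $c$ with one component $c_0\in\mathbb R^D$ and components

$$c_{j,i}=(s_{j,i},u_{j,i})\in\mathbb R^D\times\mathbb R^t,\qquad 1\le j\le L,\quad 0\le i\le m.$$

We call $j$ the *level* and $i$ the *stage*. The $s$-parts form the main track, and the $u$-parts of level $j$ form its side track. Split each $s\in\mathbb R^D$ as $(s[0],s[1],\dots,s[L])$, where $s[0]\in\mathbb R$ and $s[j]\in\mathbb R^t$ for $j\ge1$. Define $c'=\Sigma c$ by

$$\begin{aligned}
c'_{j,i}&=c_{j,i-1}\qquad(1\le i\le m),\\
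c'_{j,0}&=\big(s_{j-1,m},\ s_{L,m}[j]\big),\qquad\text{where } s_{0,m}:=c_0,\\
c'_0&=\big(s_{L,m}[0],\ u_{1,m},\dots,u_{L,m}\big).
\end{aligned} \tag{8}$$

Every coordinate of $c$ occurs exactly once on the right, so $\Sigma$ is a permutation matrix.

Next, split $x\in\mathbb R^n$ into a leading block $x_0\in\mathbb R^D$, blocks $x_{j,i}\in\mathbb R^N$, and a remainder. Let the $J_{j,i}$ be $N\times d$ matrices with orthonormal columns. Let $J:\mathcal C\to\mathbb R^n$ be the isometry that places $c_0$ in the leading block, $J_{j,i}c_{j,i}$ in block $(j,i)$, and zero in the remainder. We take

$$Q=I+J(\Sigma-I)J^T. \tag{9}$$

This matrix acts as $\Sigma$ on the range of $J$ and as the identity on the orthogonal complement, so it is orthogonal. By the last line of (8),

$$\langle x,x^*\rangle=\langle Qx,e_1\rangle=s_{L,m}[0],\qquad\text{where } c=J^Tx. \tag{10}$$

We now describe the errors. Fix $\delta$-nets of the unit spheres of $\mathbb R^D$ and $\mathbb R^d$, each with at most

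$$M=(3/\delta)^d \tag{11}$$

points. For a nonzero vector $v$ in either space, let $[v]$ be a net point nearest to $v/\|v\|$. This choice, and all choices below, are made by fixed measurable rules.

The rule that produces the answers keeps a *state* for each level $j$. The state consists of:

- a subspace $E_j\subset\mathbb R^D$;
- a linear isometry $X_j$ from $E_j$ into $\mathbb R^t$;
- a subspace $V_j\subset E_j$ with an orthonormal basis.

To *reset* the level is to set $E_j=V_j=\{0\}$. With $\varphi_i=i\pi/(2m)$, define

$$R_{j,i}=\big\{(\cos\varphi_i\,e,\ \sin\varphi_i\,X_je):e\in E_j\big\}+\big(V_j\times X_jV_j\big)\ \subset\mathbb R^d. \tag{12}$$

The first summand turns $E_j$ from the main track onto the side track as $i$ goes from $0$ to $m$. The second lets the directions in $V_j$ through. Let $P$ be the orthogonal projector in $\mathcal C$ that keeps $c_0$ and projects each $c_{j,i}$ on $R_{j,i}$.

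Between resets, a state is changed by two operations.

*Admit$_j(s)$, for $s\in\mathbb R^D$.* If $s\notin E_j$, add $s$ to $E_j$. Extend $X_j$ by mapping the normalized component of $s$ orthogonal to the old $E_j$ to a unit vector orthogonal to the old $X_jE_j$.

*Open$_j(s,u)$, for $(s,u)\in\mathbb R^d$ and $j<L$.*

1. Enlarge $E_j$ and $X_j$ as above, so that $s\in E_j$.
2. If $u\notin X_jE_j$, add to $E_j$ a unit vector orthogonal to it. Map this vector to the normalized component of $u$ orthogonal to the old $X_jE_j$.
3. Add $s$ and $X_j^{-1}u$ to $V_j$, extending its basis by the Gram-Schmidt process.
4. For each of the at most two new basis vectors $v$, perform Admit$_{j+1}([v])$.

The *windows* of level $j$ are the consecutive groups of $2^j$ calls among the calls $1,\dots,2^L$.

**Method 3.1 (The answer rule).** When $x$ is submitted at call $\tau\le2^L$, put $c:=J^Tx$ and proceed as follows.

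1. Reset every level $j$ such that $2^j$ divides $\tau-1$.
2. If $c_0\ne0$, perform Admit$_1([c_0])$.
3. For $j=1,\dots,L$, and for each $j$ for $i=0,\dots,m$, test whether
$$\operatorname{dist}(c_{j,i},R_{j,i})>\varepsilon\|x_{j,i}\|. \tag{13}$$
If so, a *hit* occurs at level $j$, and:
   - (a) if $j=L$, or if level $j$ has already had $k$ hits in its current window, then *surrender*;
   - (b) otherwise, perform Open$_j([c_{j,i}])$.
4. Return
$$y=x+J(P\Sigma P-P)J^Tx. \tag{14}$$

After a surrender, the current call and all later calls are answered by $y=Qx$.

**Lemma 3.1.** *Until a surrender occurs, the following statements hold.*

*(i) In one window, a level undergoes at most $4k$ Admit operations and $k$ Open operations, and all the required extensions exist.*

*(ii) Within a window of level $j$, the spaces $R_{j,i}$ only grow. After Open$_j(z)$ they all contain $z$.*

*(iii) If $1\le i\le m$ and $a\in R_{j,i-1}$, then $\operatorname{dist}(a,R_{j,i})\le\varepsilon\|a\|$.*

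*(iv) We have $E_j\times\{0\}\subset R_{j,0}$ and $R_{j,m}\subset V_j\times\mathbb R^t$. Moreover, $V_L=\{0\}$, and $\operatorname{dist}(v,E_{j+1})\le\varepsilon\|v\|$ for $j<L$ and $v\in V_j$.*

**Proof.** Step 3(a) allows at most $k$ Open operations in a window. A window of level $1$ contains at most two Admit operations. For $j\ge2$, a window of level $j$ consists of two windows of level $j-1$, each of which causes at most $2k$ Admit operations. An Admit raises $\dim E_j$ by at most one and an Open by at most two. Hence at most $6k=t\le D$ extensions are requested, and each is possible. This proves (i). Statement (ii) follows from (12), because $X_j$ is only extended and Open$_j(z)$ puts $z$ in $V_j\times X_jV_j$.

For (iii), let $\theta=\pi/(2m)\le\varepsilon$, and define a rotation $G$ of $E_j\times X_jE_j$ by

$$G(e,X_je')=\big(\cos\theta\,e-\sin\theta\,e',\ X_j(\sin\theta\,e+\cos\theta\,e')\big).$$

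It maps the first summand of $R_{j,i-1}$ to that of $R_{j,i}$, and it preserves $V_j\times X_jV_j$. Thus $Ga\in R_{j,i}$, while $\|Ga-a\|=2\sin(\theta/2)\|a\|\le\varepsilon\|a\|$.

The inclusions in (iv) follow from $\varphi_0=0$ and $\varphi_m=\pi/2$. Level $L$ is never opened, so $V_L=\{0\}$. For $j<L$, the at most $2k$ basis vectors of $V_j$ were created in the current window of level $j$, which lies inside the current window of level $j+1$. Each of them is therefore within $\delta$ of $E_{j+1}$. The Cauchy-Schwarz inequality gives $\operatorname{dist}(v,E_{j+1})\le\delta\sqrt{2k}\,\|v\|\le\varepsilon\|v\|$. $\square$

**Proposition 3.1.** *Every answer of Method 3.1 is admissible. If no surrender has occurred by the end of the call that submits $x$, then*

$$|\langle x,x^*\rangle|\le\varepsilon\|x\|,\qquad \|F(x)\|\ge\sqrt{1-\varepsilon^2}\,\max\{1,\|x\|\}. \tag{15}$$

**Proof.** Exact answers are admissible, so suppose that no surrender has occurred. At the end of step 3,

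$$\operatorname{dist}(c_{j,i},R_{j,i})\le\varepsilon\|x_{j,i}\|\qquad\text{for all } j,i. \tag{16}$$

Indeed, either this held when the block was tested, or $[c_{j,i}]$ was then put in $R_{j,i}$. In the second case the distance is at most $\delta\|c_{j,i}\|\le\varepsilon\|x_{j,i}\|$. Summing squares gives $\|(I-P)c\|\le\varepsilon\|x\|$.

By Lemma 3.1(iv), $R_{L,m}\subset\{0\}\times\mathbb R^t$. Hence (10) and (16) give the first inequality in (15). The second follows from

$$\|x-x^*\|^2\ge\|x\|^2-2\varepsilon\|x\|+1\ge(1-\varepsilon^2)\max\{1,\|x\|^2\}.$$

Put $\hat c=Pc$. Subtracting (14) from $Qx$ yields

$$Qx-y=J\big[(\Sigma-I)(I-P)c+(I-P)\Sigma\hat c\big]. \tag{17}$$

The first term in the brackets has norm at most $2\varepsilon\|x\|$. We estimate the second by components.

- Its leading component is zero.
- For $i\ge1$, its $(j,i)$ component has norm at most $\varepsilon\|\hat c_{j,i-1}\|$, by Lemma 3.1(iii).
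- Since $\hat s_{L,m}=0$, the $(j,0)$ component of $\Sigma\hat c$ is $(\hat s_{j-1,m},0)$. Its distance from $R_{j,0}$ is at most $\varepsilon\|\hat s_{j-1,m}\|$. For $j\ge2$ this follows from Lemma 3.1(iv). For $j=1$ it follows from step 2, since $\hat s_{0,m}=c_0$.

These bounds involve distinct components of $\hat c$, so $\|(I-P)\Sigma\hat c\|\le\varepsilon\|x\|$. Therefore $\|Qx-y\|\le3\varepsilon\|x\|=\frac34\eta\|x\|$. Since $\varepsilon\le1/4$, (15) gives $\frac34\|x\|\le\|F(x)\|$, and (6) follows. $\square$

## 4. Stagnation of methods with limited storage

It remains to show that a method with little storage is unlikely to force a surrender. We make two assumptions on the parameters.

**A1.** $\;n\ge D+L(m+1)N$.

**A2.** $\;\varepsilon^2N/16\ \ge\ S/k+208\,kL^2\ln(6\sqrt k/\varepsilon)$.

Since $d=6k(L+1)+1\le13kL$, Assumption A2 implies $N\ge2d$, as well as

$$e^{S/k}M^{16L}e^{-\varepsilon^2N/16}\le1. \tag{18}$$

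Let the $J_{j,i}$ be independent and uniformly distributed. Fix a method of the form 2.1 with $T<2^L$, and fix its seed. We apply Method 3.1 to $x^{(1)},\dots,x^{(T+1)}$, treating the output as one more call.

Fix also a level $j$, a window $W$ of that level, and all matrices $J_{p,i}$ with $p\ne j$. Put $h=k+1$ if $j<L$, and $h=1$ if $j=L$. A surrender at level $j$ during $W$ happens at the $h$th hit of that level in $W$. A *script* consists of:

- (S1) a memory state in $\{0,1\}^S$;
- (S2) for each level $p>j$, a list of at most $5k$ operations, each given by its type and a net point;
- (S3) triples $(\tau_\ell,i_\ell,z_\ell)$, $1\le\ell\le h$, where $\tau_\ell\in W$, $0\le i_\ell\le m$, $z_\ell$ is a net point of $\mathbb R^d$, and the pairs $(\tau_\ell,i_\ell)$ increase lexicographically.

Level $L$ has only one window, which starts at the first call. For $j=L$ we therefore require that (S1) be the initial memory state.

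The state of a level and its number of hits are determined by the list of its own operations since its last reset. Also, all levels $p\le j$ are reset at the first call of $W$. Thus (S1) and (S2) specify a starting configuration for $W$.

The *replay* of a script runs Methods 2.1 and 3.1 from this configuration, with one change. At level $j$ the tests (13) are not made. Instead, when step 3 reaches stage $i=i_\ell$ of level $j$ at call $\tau_\ell$, the replay checks that $z_\ell\notin R_{j,i}$ and that

$$|\langle J_{j,i}w,x_{j,i}\rangle|>\frac\varepsilon2\|x_{j,i}\|. \tag{19}$$

Here $w$ is the normalized component of $z_\ell$ orthogonal to $R_{j,i}$. If the check is passed and $\ell<h$, the replay performs Open$_j(z_\ell)$ and continues. The replay *succeeds* if it passes all $h$ checks. It stops without success if a check fails, another level surrenders, an extension is impossible, or the calls run out.

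**Lemma 4.1.** *If the true run surrenders at level $j$ during $W$, then the replay of some script succeeds.*

**Proof.** Take (S1) and (S2) from the true run at the start of $W$. For (S3), take the calls and stages of the $h$ hits, with $z_\ell=[c_{j,i_\ell}]$ computed at call $\tau_\ell$. As long as its checks are passed, the replay agrees with the true run.

Consider the $\ell$th hit. Write $a=c_{j,i}=J_{j,i}^Tx_{j,i}$, and let $R$ be the space $R_{j,i}$ just before the hit. Then

$$\operatorname{dist}(a,R)>\varepsilon\|x_{j,i}\|,\qquad \operatorname{dist}(a,R+\operatorname{span}\{z_\ell\})\le\delta\|a\|\le\frac\varepsilon2\|x_{j,i}\|.$$

Hence $z_\ell\notin R$. The difference of the two squared distances is $\langle w,a\rangle^2$, so $\langle w,a\rangle^2>\frac34\varepsilon^2\|x_{j,i}\|^2$. This implies (19). $\square$

**Lemma 4.2.** *If Assumptions A1 and A2 hold, then the replay of a fixed script succeeds with probability at most $(2e^{-\varepsilon^2N/16})^h$.*

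**Proof.** Only $J_{j,0},\dots,J_{j,m}$ are random. Apart from the checks, the replay uses these matrices only in (14). That formula can be written as

$$y=x+(JP)(\Sigma-I)(JP)^Tx,$$

so it involves $J_{j,i}$ only through its restriction to $R_{j,i}$.

We may therefore run the replay as a procedure of the kind in Lemma 2.2. Whenever $R_{j,i}$ grows, we request the images of an orthonormal basis of the added part. Level $j$ is empty at the start of $W$ and is not reset again during $W$. Hence, when a check is reached, the vectors submitted to $J_{j,i}$ span exactly $R_{j,i}$, and $w$ and $x_{j,i}$ are determined by the earlier results.

We then request $J_{j,i}w$. The result decides (19), and Lemma 2.2 bounds the conditional probability of passing by $2e^{-\varepsilon^2N/16}$. If the replay continues, Open$_j(z_\ell)$ puts $w$ in $R_{j,i}$. Thus nothing outside the enlarged space has been inspected, and the same argument applies at the next check. Multiplying the $h$ conditional bounds proves the lemma. $\square$

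**Lemma 4.3.** *If Assumptions A1 and A2 hold, then Method 3.1 surrenders with probability at most $2^{-L}$.*

**Proof.** A list in (S2) can be chosen in at most $(2M+1)^{5k}\le(3M)^{5k}$ ways. A triple in (S3) can be chosen in at most $2^L(m+1)M$ ways. Put

$$\rho=2^{S/k}\,(3M)^{5L}\cdot2^L(m+1)M\cdot2e^{-\varepsilon^2N/16}.$$

We combine Lemmas 4.1 and 4.2 and sum over the scripts. The probability of a surrender at level $j$ during $W$ is then at most $\rho^{k+1}$ for $j<L$. For $j=L$ it is at most $\rho$, because only (S3) varies. These bounds remain valid after averaging over the matrices of the other levels.

By (7) and (11), $M\ge\max\{3,m+1\}$. Hence (18) gives

$$4^L\rho\le e^{S/k}M^{13L+3}e^{-\varepsilon^2N/16}\le1.$$

Each window therefore contributes at most $4^{-L}$. The number of windows of all levels is $\sum_{j=1}^L2^{L-j}<2^L$. $\square$

We can now prove the main result.

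**Theorem 4.1.** *Let $S\ge n\ge2$ and $0<\eta\le1$, and define $L$ by (4). Consider any method of the form 2.1 with $S$ bits and $T<2^L$ calls. There exist a system (5) and a deterministic rule, giving admissible answers as a function of the vectors submitted so far, with the following property. With probability at least $1-2^{-L}$ over the seed, every vector $x$ that the method submits or outputs satisfies*

$$|\langle x,g(0)\rangle|\le\frac\eta4\,\|x\|\,\|g(0)\|,\qquad \|F(x)\|\ge\sqrt{1-\frac{\eta^2}{16}}\ \|F(0)\|. \tag{20}$$

**Proof.** There is nothing to prove if $L=0$. If $L\ge1$, then (4) and $S\ge n$ give

$$\eta^6n\ge10^{12},\qquad S\le n^2,\qquad L\le(n/\ln n)^{1/4}\le\sqrt{S/\ln n}.$$

Choose

$$k=\Big\lceil\frac1L\sqrt{\frac S{\ln n}}\Big\rceil,\qquad N=\big\lceil6672\,\varepsilon^{-2}L\sqrt{S\ln n}\,\big\rceil.$$

Then $k\le2\sqrt{S/\ln n}/L\le2n$, and $6\sqrt k/\varepsilon=24\sqrt k/\eta\le34\,n^{2/3}\le n$. The right-hand side of A2 is therefore at most

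$$L\sqrt{S\ln n}+416\,L\sqrt{S\ln n}=417\,L\sqrt{S\ln n}.$$

Since $16\cdot417=6672$, Assumption A2 holds. Next, $D\le N$ and $m+1\le5/(2\varepsilon)$, so

$$D+L(m+1)N\le\frac{3LN}\varepsilon\le21000\cdot64\,\eta^{-3}L^2\sqrt{S\ln n}\le\frac{1344000}{1200^2}\,n<n.$$

Thus A1 holds as well.

By Lemma 4.3, for every seed the probability of a surrender is at most $2^{-L}$. By Fubini's theorem, there is a fixed $J$ for which the probability over the seed is at most $2^{-L}$. Take $Q$ from (9) and the answers from Method 3.1. Proposition 3.1 and $g(0)=-x^*$ give (20). $\square$

**Corollary 4.1.** *Let $S\ge n\ge2$, $T\ge1$ and $0<\eta\le1$. Suppose that a method of the form 2.1 outputs $x$ with $\|F(x)\|\le\frac12\|F(0)\|$ with probability greater than $1/2$, for every system (5) and every admissible answer rule. Then*

$$S\ \ge\ \frac{\eta^6n^2}{1200^4\,\ln n\,(\log_22T)^4}. \tag{21}$$

*In particular, for fixed $\eta$, a polynomial number of calls requires $S=\Omega(n^2/\ln^5n)$.*

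**Proof.** We have $T\ge2^L$. This is trivial for $L=0$ and follows from Theorem 4.1 for $L\ge1$. The quantity inside the floor in (4) is thus less than $L+1\le\log_22T$, which gives (21). $\square$

Since $F$ is affine, $F(0)+F'(0)\Delta=F(\Delta)$. Theorem 4.1 therefore shows that, within the stated number of calls, the method is unlikely to find even a first step that satisfies (2) with $\bar\eta<\sqrt{1-\eta^2/16}$. The first inequality in (20) also limits strategies that approximate the gradient: each direction they try has cosine at most $\eta/4$ with $g(0)$.

## 5. Storage, transposes and conditioning

### 5.1. Quadratic storage

For comparison, we show that quadratic storage removes the difficulty for every nonsingular Jacobian, provided the error is small compared with its least singular value. The argument is the classical bounded deterioration estimate for Broyden's update [7].

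Let $b\ne0$ be given, and let $A$ be scaled so that $\sigma_{\min}(A)\ge1$ and $\|A\|\le\kappa$. A call at $v$ returns $y$ with $\|y-Av\|\le\eta\|v\|$. Entries of the matrix $B$ below are always stored after rounding to the nearest multiple of $10^{-3}n^{-3/2}$.

**Method 5.1.**

1. Let the columns of $B$ be the answers for $e_1,\dots,e_n$.
2. Repeat:
   - 2.1. If $\sigma_{\min}(B)\le1/2$, choose a unit vector $v$ with $\|Bv\|\le1/2$. Otherwise set $v:=B^{-1}b/\|B^{-1}b\|$.
   - 2.2. Submit $v$ and receive $y$.
   - 2.3. If $\|y-Bv\|\le1/8$, output $x:=B^{-1}b$ and stop. Otherwise set $B:=B+(y-Bv)v^T$.

**Proposition 5.1.** *Let $n\ge2$ and $\eta\le1/20$. Method 5.1 stores $O(n^2\ln(n\kappa))$ bits, stops after at most $3n+2$ calls, and outputs $x$ with $\|Ax-b\|\le0.35\|b\|$.*

**Proof.** If $\|Bv\|\le1/2$, then $\|y-Bv\|\ge1/2-\eta>1/8$. Hence the method stops only when $\sigma_{\min}(B)>1/2$. In that case

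$$\|Ax-b\|=\|(A-B)v\|\,\|x\|\le(1/8+\eta)\cdot2\|b\|\le0.35\|b\|.$$

Let $\Theta=\|A-B\|_F^2$. Before rounding, step 1 gives $\Theta\le n/400$. An update replaces $A-B$ by $(A-B)(I-vv^T)+(Av-y)v^T$. It therefore lowers $\Theta$ by

$$\|(A-B)v\|^2-\|Av-y\|^2\ge(1/8-\eta)^2-\eta^2\ge1/320.$$

Rounding changes $B$ by at most $10^{-3}/(2\sqrt n)$ in the Frobenius norm. While $\Theta\le n$, this raises $\Theta$ by less than $1/640$. Thus $\Theta$ starts below $n/400+1/640$ and falls by at least $1/640$ at each update. There are at most $1.6n+1$ updates, and hence at most $3n+2$ calls. The entries of $B$ are bounded by $\kappa+\sqrt n$, which gives the storage bound. $\square$

Corollary 4.1 and Proposition 5.1 together settle the storage question up to logarithms. For fixed $\eta\le1/20$, the least storage that permits a polynomial number of calls on the systems (5) lies between $\Omega(n^2/\ln^5n)$ and $O(n^2\ln n)$ bits.

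### 5.2. Transposes and other errors

On the systems (5), each of the following changes allows $O(n\ln n)$ bits to halve the residual.

(i) If transposed products are available and $\eta\le1/4$, one call gives $x^*=Q^Te_1$ to within $1/4$.

(ii) If $\eta\le1/(4\sqrt n)$, then $n$ calls suffice. The first entry of the answer for $e_i$ approximates the $i$th entry of $x^*$ to within $\eta$, so the total error is at most $1/4$.

(iii) If $\eta\le1$ and the errors are independent with mean zero, repeat each call in (ii) $64n$ times and average. The expected squared error is at most $1/64$, so the error is at most $1/4$ with probability at least $3/4$.

In each case, rounding to $O(\ln n)$ bits per entry adds at most $1/4$.

### 5.3. Conditioning

Errors in products are often bounded by $\nu\|A\|\|v\|$ with a small $\nu$. The role of $\eta$ is then played by $\nu$ times the condition number.

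**Corollary 5.1.** *Let $S\ge n\ge2$, $\kappa\ge1$ and $0<\eta=\nu\kappa\le1$, and define $L$ by (4). Consider a method with $S$ bits that uses fewer than $2^L$ products $Av$, each with a worst-case, possibly history-dependent error of norm at most $\nu\|A\|\|v\|$. There is a matrix $A$ of order $n+1$ and condition number $\kappa$ on which the method can be made to output $x$ with $\|Ax-e_1\|\ge\sqrt{1-\eta^2/16}$, with probability at least $1-2^{-L}$.*

**Proof.** Take $A=\operatorname{diag}(Q/\kappa,1)$, so that $\|A\|=1$. Answer a call at $(v',v'')\in\mathbb R^n\times\mathbb R$ by $(y/\kappa,v'')$, where $y$ is an admissible answer for $v'$. The error is at most $\nu\|v'\|$. An output $x=(x',x'')$ satisfies $\|Ax-e_1\|\ge\|Q(x'/\kappa)-e_1\|$. Apply Theorem 4.1 to the resulting method with output $x'/\kappa$. $\square$

If $\nu\kappa\le1/20$, Method 5.1 applied to $\kappa A$ halves the residual of the same system with $O(n)$ products.

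## 6. Conclusions

Under worst-case errors of fixed relative size, a Jacobian-free method needs almost quadratic storage to guarantee progress within a polynomial number of calls. This holds already for affine systems with orthogonal Jacobians, and for every way of choosing steps, restarts and retained vectors. In this error model, a good condition number therefore cannot replace the hypothesis that the inner iteration makes progress, however the globalization is designed.

Three questions remain open. The first is the best exponent in (4): for $\eta\le1/20$, a search through a net of the sphere uses $O(n)$ bits and $e^{O(n)}$ calls, and we do not know whether the exponent $1/4$ can be raised. The second is the complexity for errors between $n^{-1/2}$ and $n^{-1/6}$. The third is the complexity when repeated calls at the same point must return the same answer.
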